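\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{A Short Proof of the Convergence Rate in Robust Covariance Estimation for High-dimensional Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Sequencing studies of microbial communities produce data that are high-dimensional, compositional and heavy-tailed. For such data, He, Liu, Zhang and Zhou (2020) showed that adaptive thresholding of a Median-of-Means (MOM) matrix estimates a sparse basis covariance matrix at the rate $s_0(p)(\log p/n)^{(1-q)/2}$ in spectral norm, given only bounded fourth moments. In this article, we give a short self-contained proof of their theorem, for the same estimator and the same number of blocks. The probabilistic part rests on one pointwise inequality: any median $u$ of $x_1,\ldots,x_m$ satisfies $|u|^m\leq\prod_l(1+x_l^2)$. Its expectation replaces both the concentration theorem for the MOM estimator and the binomial tail estimate behind that theorem. The proof gives explicit constants and needs neither centered variables nor equal blocks. Support recovery and a bound on the mean squared error each follow in a few more lines.

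\medskip
\noindent\textbf{Keywords:} Adaptive thresholding; Compositional data; Median of means; Moment inequality; Sparse covariance matrix.

\section{Introduction}

Thresholding is a standard way to estimate a sparse covariance matrix when the dimension $p$ is large relative to the sample size $n$. \citet{BL} analyzed hard thresholding for matrices whose rows lie in an $\ell_q$-ball, \citet{RLZ} allowed other thresholding rules, and \citet{CL} let the threshold vary from entry to entry. \citet{CZ} determined the minimax risk for sub-Gaussian data. \citet{ABFL} attained the same rate under bounded fourth moments by thresholding a robust pilot estimator.

Compositional data, such as the relative abundances of microbial taxa, add a second difficulty: the variables of interest are seen only after division by their sum. Building on the log-ratio analysis of \citet{Ait}, \citet{CLL} showed that the centered log-ratio covariance matrix is entrywise close to a sparse basis covariance matrix, and obtained convergence rates under sub-Gaussian tails. \citet{HLZZ} weakened the tail condition to bounded fourth moments by using the Median-of-Means (MOM) estimator, which goes back to \citet{NY}. Related procedures based on Huber's and Tyler's estimators were studied by \citet{LSCX} and \citet{LSXZ}.

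The main theorem of \citet{HLZZ} is their Theorem 4.2 on the spectral norm error. Its proof quotes the approximation bound of \citet{CLL} and the MOM concentration inequality of \citet{LO}. It then intersects two events involving the random thresholds and splits each row of the error into three sums. The usual proof of MOM concentration has three steps of its own: Chebyshev's inequality in each block, comparison of the number of bad blocks with a binomial variable, and a tail bound for that variable \citep[Theorem 2]{LM}.

In this article, we prove the theorem without quoting any of these results. The starting point is that any median $u$ of real numbers $x_1,\ldots,x_m$ satisfies
\begin{equation}\label{eq:key}
|u|^m\leq(1+u^2)^{m/2}\leq\prod_{l=1}^m(1+x_l^2).
\end{equation}
Indeed, at least $m/2$ of the $x_l$ have $|x_l|\geq|u|$, and the remaining factors are at least one. If the $x_l$ are independent with second moments at most one, the product has expectation at most $2^m$. So the variance of a block mean directly controls the $m$-th moment of the median, and no bad blocks have to be defined or counted. One application of Markov's inequality then handles all the medians in the estimator, and the rest of the proof is deterministic.

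Moment bounds for medians are known. \citet{LPT} and \citet[Theorem 3.4]{ACHLZ} prove them by a union bound over subsets and an integral inequality for tail probabilities. We have not seen the derivation from (\ref{eq:key}) elsewhere, although taking the expectation of a product of quadratics is familiar from \citet{Cat}. The deterministic ideas are borrowed, and we reprove them in full. The approximation bound is due to \citet{CLL}. The passage from an entrywise bound to a spectral bound follows \citet{BL} and \citet{ABFL}. Bounding each error by the smaller of the entry and the threshold follows \citet{CZ} and \citet[Section 6.5]{Wai}.

We use the following notation. For a matrix $\Ab=(a_{ij})$, write $\|\Ab\|_{\max}=\max_{i,j}|a_{ij}|$ and $\|\Ab\|_1=\max_j\sum_i|a_{ij}|$, and let $\|\Ab\|_2$ be the spectral norm. An induced norm bounds the modulus of every eigenvalue, so $\|\Ab\|_2\leq\|\Ab\|_1$ for symmetric $\Ab$. A median of $m$ numbers is any $u$ such that at least $m/2$ of them are $\geq u$ and at least $m/2$ are $\leq u$. Any fixed measurable choice is allowed. Throughout, $p\geq3$, $0^0=0$, and
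\[
\delta=\sqrt{(\log p)/n}.
\]

Section 2 sets up the model and Section 3 recalls the estimator. Section 4 states the theorems, and Section 5 compares the proof with the earlier ones. The theorems are proved in the Appendix.

\section{Preliminaries}

Let $Z_1,\ldots,Z_p>0$ be the latent basis variables, of which only the composition $X_j=Z_j/\sum_iZ_i$ is observed. Put $Y_j=\log Z_j$. The target is the basis covariance matrix $\bOmega_0=(\omega^0_{ij})$, where $\omega^0_{ij}=\Cov(Y_i,Y_j)$. Sparsity is expressed through the class of \citet{BL},
\[
\mathcal U(q,s_0(p),M)=\Big\{\bOmega\succ0:\ \max_j\omega_{jj}\leq M,\ \max_i\sum_{j=1}^p|\omega_{ij}|^q\leq s_0(p)\Big\},\qquad 0\leq q<1.
\]
The centered log-ratios
\[
W_i=\log X_i-\frac1p\sum_{j=1}^p\log X_j=Y_i-\bar Y,\qquad \bar Y=\frac1p\sum_{j=1}^pY_j,
\]
are observable. Let $\bGamma_0=(\gamma^0_{ij})$ be their covariance matrix.

\begin{lemma}\label{lem:clr}
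If $\max_jEY_j^4\leq\kappa^2$ and $\bOmega_0\in\mathcal U(q,s_0(p),M)$, then
\[
\max_i(EW_i^4)^{1/4}\leq2\sqrt\kappa,\qquad \|\bGamma_0-\bOmega_0\|_{\max}\leq3M^{1-q}s_0(p)/p.
\]
\end{lemma}

\begin{proof}
The first bound is Minkowski's inequality. For the second, put $c_i=\Cov(Y_i,\bar Y)=p^{-1}\sum_j\omega^0_{ij}$. Then $\gamma^0_{ij}-\omega^0_{ij}=-c_i-c_j+p^{-1}\sum_kc_k$, and $|c_i|\leq M^{1-q}s_0(p)/p$ because every $|\omega^0_{ij}|\leq M$.
\end{proof}

\section{The Robust Covariance Matrix Estimator}

We observe $n$ independent copies of the composition, and hence of $(W_1,\ldots,W_p)$. Fix $L>0$. Following \citet{HLZZ}, partition the sample into
\[
m=\lceil(2+L)\log p\rceil
\]
fixed blocks whose sizes differ from $n/m$ by at most one. Let $\hat\mu_i$ be the median of the $m$ block means of $W_i$, and let $\hat\mu_{ij}=\hat\mu_{ji}$ be the median of the $m$ block means of $W_iW_j$. The MOM matrix $\hat\bGamma=(\hat\gamma_{ij})$ and the final estimator $\hat\bOmega=(\hat\omega_{ij})$ are the symmetric matrices given by
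\[
\hat\gamma_{ij}=\hat\mu_{ij}-\hat\mu_i\hat\mu_j,\qquad
\hat\omega_{ij}=\tau_{\lambda_{ij}}(\hat\gamma_{ij}),\qquad
\lambda_{ij}=\lambda\delta\,|\hat\gamma_{ii}\hat\gamma_{jj}|^{1/2}.
\]
Here $\lambda$ is a tuning constant, and the absolute value only ensures that $\lambda_{ij}$ is always defined. Of the (measurable) thresholding rule we require, for $t\geq0$,
\begin{description}
\item[(a)] $\tau_t(z)=0$ whenever $|z|\leq t$;
\item[(b)] $|\tau_t(z)-z|\leq t$ for every $z$.
\end{description}

These are the two conditions used by \citet{CLL}. They cover the soft, hard, adaptive lasso and SCAD rules. \citet{HLZZ} impose a third, shrinkage condition, which we do not need.

\section{Theoretical Analysis}

The assumptions are those of \citet{HLZZ}, with a name $K$ given to the constant in their condition $s_0(p)=O(p\delta)$. They also take $EY_j=0$, which we do not require.

\medskip
\textbf{Assumption A}: $\max_jEY_j^4\leq\kappa^2$ for a constant $\kappa>0$.

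\medskip
\textbf{Assumption B}: $\bOmega_0\in\mathcal U(q,s_0(p),M)$, with $s_0(p)\leq Kp\delta$ and $\log p=o(n)$.

\medskip
\textbf{Assumption C}: $\min_i\omega^0_{ii}\geq\zeta$ for a constant $\zeta>0$.

\medskip
The next three theorems are numbered as in \citet{HLZZ}. The first controls the MOM matrix entrywise, with the constant
\[
C_1=100\kappa\sqrt{3+L}+3KM^{1-q}.
\]

\begin{theorem}\label{thm:max}
Under Assumptions A and B, if $n\geq37m$, then
\[
\Pr\big\{\|\hat\bGamma-\bOmega_0\|_{\max}\leq C_1\delta\big\}\geq1-p^{-L}.
\]
\end{theorem}

For the remaining results, $n$ and the constant $\lambda$ are taken large enough that
\begin{equation}\label{eq:large}
n\geq37m,\qquad C_1\delta\leq\zeta/2,\qquad\lambda\geq4C_1/\zeta.
\end{equation}
The first two conditions hold eventually because $\log p=o(n)$. A sufficiently large $\lambda$ is also implicit in \citet{HLZZ}, where Step II of the proof applies the entrywise bound with the constant $\lambda\zeta/\sqrt2$. We can now state the main theorem.

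\begin{theorem}\label{thm:main}
Under Assumptions A, B, C and (\ref{eq:large}), with probability at least $1-p^{-L}$,
\[
\|\hat\bOmega-\bOmega_0\|_2\leq\|\hat\bOmega-\bOmega_0\|_1\leq3(\lambda M)^{1-q}\,s_0(p)\Big(\frac{\log p}{n}\Big)^{(1-q)/2}.
\]
\end{theorem}

The bound, the probability and (\ref{eq:large}) depend on the distribution only through the constants in the assumptions. Taking the infimum over the admissible distributions therefore gives Theorem 4.2 of \citet{HLZZ}, with $C=3(\lambda M)^{1-q}$ and $\epsilon_{n,p}=p^{-L}$. The same event gives support recovery.

\begin{theorem}\label{thm:support}
Under the conditions of Theorem \ref{thm:main}, the following holds with probability at least $1-p^{-L}$. For every pair $(i,j)$ such that either $\omega^0_{ij}=0$ or $|\omega^0_{ij}|\geq3\lambda\delta(\omega^0_{ii}\omega^0_{jj})^{1/2}$, we have $\mathrm{sgn}(\hat\omega_{ij})=\mathrm{sgn}(\omega^0_{ij})$.
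\end{theorem}

In particular, all signs are recovered when every nonzero entry meets this lower bound. Since (\ref{eq:key}) controls a moment, it also bounds the risk, which \citet{HLZZ} do not consider.

\begin{theorem}\label{thm:risk}
Under the conditions of Theorem \ref{thm:main}, if $L\geq2$, then
\[
E\|\hat\bOmega-\bOmega_0\|_2^2\leq9(\lambda M)^{2-2q}s_0(p)^2\Big(\frac{\log p}{n}\Big)^{1-q}+(C_1+2\lambda M)^2\,\frac{\log p}{n}.
\]
\end{theorem}

This has the form of the minimax risk that \citet[Theorem 1]{CZ} obtained, under their growth conditions, for directly observed sub-Gaussian vectors.

\section{Discussion}

We have kept the usual outline, an entrywise bound followed by thresholding. Compared with \citet{HLZZ}, the quoted concentration theorem and the separate tail bounds for means, second moments and products of means are replaced by one expectation. The two threshold events and the three-sum decomposition are replaced by the deterministic inequalities (\ref{eq:sandwich}) and (\ref{eq:entry}).

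One could also shorten the original proof with textbook arguments, but the textbook MOM bound does not give the full theorem. If each block is bad with probability at most $\rho<1/2$, Hoeffding's inequality gives the failure bound $\exp\{-2m(1/2-\rho)^2\}$, which is never below $e^{-m/2}$. After a union bound over the entries this is at best of order $p^{1-L/2}$. It does not tend to zero for $L\leq2$, which includes the value $L=1$ used by \citet{HLZZ}. That route therefore needs a sharper binomial estimate, such as Chernoff's bound or a count of subsets, after Chebyshev's inequality and the reduction to bad blocks. Inequality (\ref{eq:key}) removes all three steps and works for every $L>0$.

We have not optimized the constants. As in the original theorem, $\lambda$ is deterministic, and its selection by cross-validation is not covered.

\appendix
\section{Proofs of Main Theorems}

We begin with the only probabilistic lemma. Let $\mathcal V$ be the family of the $p(p+3)/2\leq p^2$ variables
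\[
\frac{W_i}{2\sqrt\kappa}\quad(1\leq i\leq p),\qquad\frac{W_iW_j}{4\kappa}\quad(1\leq i\leq j\leq p).
\]
By Lemma \ref{lem:clr} and the Cauchy--Schwarz inequality, $EV^2\leq1$ for each $V\in\mathcal V$. Let $\hat V$ be the MOM estimate of $EV$, that is, $\hat\mu_i/(2\sqrt\kappa)$ or $\hat\mu_{ij}/(4\kappa)$. Let $d$ be the smallest block size, and put
\[
D=\max_{V\in\mathcal V}|\hat V-EV|.
\]

\begin{lemma}\label{lem:moment}
Under the conditions of Theorem \ref{thm:max}, $E(\sqrt d\,D)^m\leq2^mp^2$.
\end{lemma}

\begin{proof}
Fix $V\in\mathcal V$ with block means $\bar V_1,\ldots,\bar V_m$. The variables $x_l=\sqrt d(\bar V_l-EV)$ are independent with $Ex_l^2\leq1$, and $u=\sqrt d(\hat V-EV)$ is a median of them. By (\ref{eq:key}),
\[
E|u|^m\leq\prod_{l=1}^m(1+Ex_l^2)\leq2^m.
\]
Now sum over $V\in\mathcal V$.
\end{proof}

\section*{Proof of Theorem \ref{thm:max}}

For $U,V\in\mathcal V$ we have $|EU|,|EV|\leq1$, so $|\hat U\hat V-EU\,EV|\leq2D+D^2$. Hence $|\hat\gamma_{ij}-\gamma^0_{ij}|\leq4\kappa(3D+D^2)$, and Lemma \ref{lem:clr} gives
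\begin{equation}\label{eq:det}
\|\hat\bGamma-\bOmega_0\|_{\max}\leq4\kappa(3D+D^2)+3KM^{1-q}\delta.
\end{equation}
Put $h=6/\sqrt d$. By Lemma \ref{lem:moment} and Markov's inequality,
\begin{equation}\label{eq:markov}
\Pr(D>h)\leq E(D/h)^m\leq p^23^{-m}\leq p^{-L}.
\end{equation}
Since $d\geq n/m-1\geq36n/(37m)\geq36$ and $m\leq(3+L)\log p$, we have $h\leq1$ and $16h\leq100\sqrt{3+L}\,\delta$. So when $D\leq h$, the right side of (\ref{eq:det}) is at most $16\kappa h+3KM^{1-q}\delta\leq C_1\delta$. \qed

\section*{Proof of Theorem \ref{thm:main}}

Work on the event $\|\hat\bGamma-\bOmega_0\|_{\max}\leq C_1\delta$ of Theorem \ref{thm:max}. By (\ref{eq:large}), $\omega^0_{ii}/2\leq\hat\gamma_{ii}\leq3\omega^0_{ii}/2$ for all $i$, and therefore
\begin{equation}\label{eq:sandwich}
2|\hat\gamma_{ij}-\omega^0_{ij}|\leq\tfrac12\lambda\zeta\delta\leq\lambda_{ij}\leq\tfrac32\lambda\delta(\omega^0_{ii}\omega^0_{jj})^{1/2}\leq2\lambda M\delta.
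\end{equation}
If $|\omega^0_{ij}|\leq\lambda_{ij}/2$, then $|\hat\gamma_{ij}|\leq\lambda_{ij}$, so $\hat\omega_{ij}=0$ by (a). Otherwise we use $|\hat\omega_{ij}-\omega^0_{ij}|\leq3\lambda_{ij}/2$, which follows from (b). In both cases,
\begin{equation}\label{eq:entry}
|\hat\omega_{ij}-\omega^0_{ij}|\leq3\min\{|\omega^0_{ij}|,\lambda_{ij}/2\}\leq3|\omega^0_{ij}|^q(\lambda M\delta)^{1-q}.
\end{equation}
Summing along a column gives $\|\hat\bOmega-\bOmega_0\|_1\leq3s_0(p)(\lambda M\delta)^{1-q}$. As $\hat\bOmega-\bOmega_0$ is symmetric, this also bounds its spectral norm. \qed

\section*{Proof of Theorem \ref{thm:support}}

Work on the same event. If $\omega^0_{ij}=0$, then $\hat\omega_{ij}=0$ by (\ref{eq:entry}). For the other pairs in the statement, (\ref{eq:sandwich}) and (\ref{eq:entry}) give $|\hat\omega_{ij}-\omega^0_{ij}|\leq\frac94\lambda\delta(\omega^0_{ii}\omega^0_{jj})^{1/2}<|\omega^0_{ij}|$, so the signs agree. \qed

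\section*{Proof of Theorem \ref{thm:risk}}

Let $T=D/h$. On $\{T\leq1\}$ the bound of Theorem \ref{thm:main} holds, which accounts for the first term. On $\{T>1\}$, (\ref{eq:det}) gives $\|\hat\bGamma-\bOmega_0\|_{\max}\leq C_1\delta T^2$. Since $C_1\delta\leq\zeta/2\leq M$, it follows that $|\hat\gamma_{ii}|\leq2MT^2$ and $\lambda_{ij}\leq2\lambda M\delta T^2$. By (b),
\[
\|\hat\bOmega-\bOmega_0\|_2\leq p\|\hat\bOmega-\bOmega_0\|_{\max}\leq(C_1+2\lambda M)\,p\delta T^2.
\]
Finally, $L\geq2$ implies $m\geq4$, so $E\{T^4I(T>1)\}\leq ET^m\leq p^{-2}$ by (\ref{eq:markov}). This gives the second term. \qed

\end{document}
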